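# A Short Proof of the Assortativity Decomposition in Sparse Spatial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjacent nodes of a spatial network can have correlated degrees because their expected degrees are correlated, or because they have neighbors in common. Papamichalis and Ruane proved that in a sparse finite-range model the limiting assortativity is exactly the sum of these two effects. Their theorem also gives the limiting law of an edge in total variation, and laws of large numbers for edge scores and subgraph counts. We give a short elementary proof of the whole theorem. Conditioning on the number of nodes in a small ball turns the first two moments of an edge statistic into explicit series, and dominated convergence gives their limits. The argument covers all measurable scores of polynomial degree growth and also yields convergence rates.

## 1 Introduction

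The assortativity coefficient of a graph is the correlation between the degrees at the two ends of a uniformly chosen edge (Newman, 2002). Geometry alone can make it positive, since adjacent nodes are close and their neighborhoods overlap. Antonioni and Tomassini (2012) related it to the clustering coefficient in random geometric graphs. Kaufmann et al. (2026) split a neighbor's degree into shared and private parts, and Pătularu and van der Hoorn (2026) computed the limit for random geometric graphs by local convergence.

Papamichalis and Ruane (2025), cited below as PR, let each node carry a popularity mark whose law varies with position. They show that the assortativity converges to

$$
r=\frac{\operatorname{Cov}_\Pi(L_1,L_2)+\mathbb E_\Pi G}{\operatorname{Var}_\Pi(L_1)+\mathbb E_\Pi L_1}. \tag{1}
$$

Here $\Pi$ is the limiting law of the latent variables of an edge, $L_1$ and $L_2$ are the connection intensities of its endpoints, and $G$ is the intensity of their common neighbors. This decomposition, which gives their paper its title, is the last assertion of a four-part limit theorem (PR, Theorem 1, stated in full as Theorem S2.1). We reprove all four parts. PR's computer-assisted identification theorem for a three-parameter submodel and their inference results are separate statements, which we neither use nor reprove.

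The original proof treats means and fluctuations by different methods. For the means it uses a multivariate Le Cam inequality, exponential moment bounds with truncation, and a separate integral for each subgraph count. For the fluctuations it applies the Efron–Stein inequality. This requires bounding the effect of resampling a node and of resampling an edge, first for scores and again for each count. A tightness argument then gives weak convergence.

Two observations replace these steps. First, the edges at a node can be scored from a ball of twice the connection range around it. Given that this ball holds $m$ other nodes, its contents form a random graph of fixed size $m+1$, whose limit is immediate. The law of $m$ is binomial and does not involve the marks, the kernel, or the position. Disjoint balls are exactly independent given their counts, so the same computation gives the mean and the second moment. Second, once each edge records its number of common neighbors, all the subgraph counts become edge scores and need no proof of their own.

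The ingredients are classical. Proving a law of large numbers for local scores by examining one and two typical points is the method of Penrose and Yukich (2003) and Penrose (2007), who work with couplings to Poisson and Cox processes. Van der Hofstad, van der Hoorn and Maitra (2023) use two distant roots to prove local convergence of spatial random graphs. Kurauskas (2015) derives limits of clustering and assortativity from local convergence and degree moments. These two local-limit results do not give the present theorem: the former assumes weights independent of positions, and neither gives total-variation limits for marks and displacements. Our identification of the limit is an elementary case of the Mecke formula and of Poisson splitting (Last and Penrose, 2017), both written out below. What is new here is only the shorter route to PR's theorem and the extensions that come with it.

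Section 2 fixes the model, Section 3 states the results, and Section 4 discusses the assumptions. The complete proof of the theorem occupies Sections S1 and S2 of the Supplement. Section S3 adds the rates.

## 2 Model and limit objects

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with uniform probability measure $dx$. Let $\delta(x,y)\in[-1/2,1/2)^d$ represent $y-x$. Write $\|\mu-\mu'\|_{\rm TV}=\sup_O|\mu(O)-\mu'(O)|$, the supremum being over measurable sets.

The latent pairs $(X_i,W_i)$, $1\le i\le n$, are independent with law $dx\,H_x(dw)$. Here $H$ is a probability kernel from $\mathbb T^d$ to $[0,\infty)$ with

$$
\omega_H(h):=\sup_{|\delta(x,y)|\le h}\|H_x-H_y\|_{\rm TV}\longrightarrow0\qquad(h\downarrow0).
$$

Fix $\lambda,R>0$ and an even Borel function $k:\mathbb R^d\to[0,\infty)$ that vanishes for $|u|>R$. Let $\rho_n=n\varepsilon_n^d\to\rho\in(0,\infty)$, and put

$$
q_n(w,w';u)=1-e^{-\lambda ww'k(u)/\rho_n},\qquad q(w,w';u)=1-e^{-\lambda ww'k(u)/\rho}.
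$$

Set $U_{ij}=\delta(X_i,X_j)/\varepsilon_n$. Given the latent pairs, the edge indicators $A_{ij}=A_{ji}$, $i<j$, are independent with means $q_n(W_i,W_j;U_{ij})$. There are no loops.

**Graph statistics.** Let $D_i=\sum_jA_{ij}$ be the degree of $i$, and let $J_{ij}=\sum_hA_{ih}A_{jh}$ count the common neighbors of $i$ and $j$. The vector

$$
Z_{ij}=(W_i,W_j,X_i,U_{ij},D_i,D_j,J_{ij})
$$

lies in $\mathsf S=[0,\infty)^2\times\mathbb T^d\times\mathbb R^d\times\mathbb N_0^3$, whose points we write as $(w_1,w_2,x,u,d_1,d_2,c)$. A *score* is a Borel function $f:\mathsf S\to\mathbb R$ satisfying

$$
|f|\le K(1+d_1+d_2+c)^a \tag{2}
$$

for some constants $K,a\ge0$. The directed-edge measure $\mathsf M_n$ is defined by

$$
\mathsf M_n(f)=\frac1n\sum_{i\ne j}A_{ij}f(Z_{ij}).
$$

Let $E_n$, $T_n$ and $S_{2,n}=\sum_i\binom{D_i}2$ count edges, triangles and two-stars. The transitivity is $\widehat C_n=3T_n/S_{2,n}$. The assortativity $\widehat r_n$ is the correlation of $d_1$ and $d_2$ under $\mathsf M_n/\mathsf M_n(1)$. Each is set to zero when undefined.

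**Limit objects.** Following PR, define

$$
\begin{aligned}
\Lambda(w,x)&=\rho\int q(w,w';v)\,H_x(dw')\,dv,\\
\Gamma(w_1,w_2,x;u)&=\rho\int q(w_1,w';v)\,q(w_2,w';v-u)\,H_x(dw')\,dv,\\
\ell&=\int\Lambda(w,x)\,H_x(dw)\,dx.
\end{aligned}
$$

Assume $\ell>0$. With $q_{ij}(u)=q(w_i,w_j;u)$, the edge-Palm law and the triangle and two-star densities are

$$
\begin{aligned}
\Pi(dw_1,dw_2,dx,du)&=\frac\rho\ell\,q_{12}(u)\,H_x(dw_1)H_x(dw_2)\,dx\,du,\\
t&=\frac{\rho^2}6\int q_{12}(u)q_{13}(v)q_{23}(v-u)\prod_{j=1}^3H_x(dw_j)\,dx\,du\,dv,\\
s_2&=\frac{\rho^2}2\int q_{12}(u)q_{13}(v)\prod_{j=1}^3H_x(dw_j)\,dx\,du\,dv.
\end{aligned}
$$

For $z=(w_1,w_2,x,u)$ put $L_j=\Lambda(w_j,x)$ and $G=\Gamma(w_1,w_2,x;u)$. Since $q\le1$ has finite range, these functions are bounded and $0\le G\le\min(L_1,L_2)$.

Draw $z$ from $\Pi$. Given $z$, draw independent Poisson variables $P_{10},P_{01},P_{11}$ with means $L_1-G$, $L_2-G$ and $G$. Let $\mathsf Q$ be the law of

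$$
(z,\;1+P_{10}+P_{11},\;1+P_{01}+P_{11},\;P_{11})\in\mathsf S .
$$

## 3 The edge limit and the two channels

**Theorem 1 (Edge law, counts, and assortativity).** *In the model of Section 2, the following hold as $n\to\infty$.*

*(i) $n\,\mathbb P(A_{12}=1)\to\ell$, and the law of $Z_{12}$ given $A_{12}=1$ tends to $\mathsf Q$ in total variation.*

*(ii) $\mathsf M_n(f)\to\ell\,\mathsf Q(f)$ in $L^2$ for every score $f$. Moreover, $\mathsf M_n\Rightarrow\ell\,\mathsf Q$ weakly in probability.*

*(iii) $(2E_n/n,\,T_n/n,\,S_{2,n}/n)\to(\ell,t,s_2)$ in $L^2$, jointly with (ii) for any finite set of scores.*

*(iv) We have $s_2\ge\ell^2/2$, and the denominator in (1) is at least $\ell$. Furthermore, $(\widehat C_n,\widehat r_n)\to(3t/s_2,\,r)$ in probability.*

Dropping the last coordinate of $\mathsf S$ gives PR's Theorem S2.1. That theorem assumes in addition that $k$ is bounded, and it covers continuous scores of quadratic degree growth.

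PR's proof also gives a variance bound of order $1/n$, although this is not part of their statement. Our argument recovers it and bounds the bias as well.

**Proposition 2 (Rates).** *Let $\tau_n=n^{-1}+|\rho_n-\rho|+\omega_H(2R\varepsilon_n)$. For every score $f$,*

$$
\operatorname{Var}\mathsf M_n(f)=O(n^{-1}),\qquad \mathbb E\,\mathsf M_n(f)=\ell\,\mathsf Q(f)+O(\tau_n).
$$

*The constants depend on $f$ only through $K$ and $a$. The total-variation distance in Theorem 1(i) is $O(\tau_n)$.*

As a check, suppose the marks are constant. Then $L_1=L_2=\ell$, and identity (S8) below turns (1) into $r=3t/s_2$. Assortativity thus equals transitivity, in agreement with Antonioni and Tomassini (2012) and with Pătularu and van der Hoorn (2026, Proposition 3.4).

## 4 Discussion

Each assumption has a simple role. Finite range confines the score of a node to a ball. Uniform positions make the number of nodes in that ball binomial, with the same parameters everywhere. Continuity of $H_x$ lets us replace all mark laws in the ball by the law at its center.

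The exponential form of the link is incidental. The proof of Theorem 1 uses only that $q_n\to q$ uniformly, that the links vanish for $|u|>R$, and that they are invariant under $(w,w',u)\mapsto(w',w,-u)$. Links of unbounded range are not covered, here or in PR.

# Supplementary Material

Section S1 proves one lemma on edge scores. Section S2 deduces Theorem 1 from it by choosing the scores. Section S3 proves Proposition 2 and is not needed for the theorem.

## S1 Convergence of edge scores

**Lemma S1.1.** *For every score $f$, $\mathsf M_n(f)\to\ell\,\mathsf Q(f)$ in $L^2$. The convergence of $\mathbb E\,\mathsf M_n(f)$ is uniform over all $f$ satisfying (2) with given $K$ and $a$.*

*Proof.* Let $B\subset\mathbb R^d$ be the closed ball of radius $2R$ about the origin, and let $|B|$ be its volume. Put

$$
\alpha_n=\varepsilon_n^d|B|,\qquad \nu=\rho|B|,\qquad \pi(m)=e^{-\nu}\nu^m/m!,
$$

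so that $n\alpha_n\to\nu$. Take $n$ large enough that $n\alpha_n\le2\nu$ and $4R\varepsilon_n<1/2$. Then $\delta(x+\varepsilon_nu,x+\varepsilon_nv)=\varepsilon_n(v-u)$ for $u,v\in B$. Since $k$ is even and has range $R$, we also have $k(U_{ij})=k(U_{ji})$, so the nodes are exchangeable.

Call $X_i+\varepsilon_nB$ the *window* of node $i$, and let $N_i$ be the number of other nodes in it. Write

$$
\mathsf M_n(f)=\frac1n\sum_{i=1}^n\xi_i,\qquad \xi_i=\sum_{j\ne i}A_{ij}f(Z_{ij}).
$$

Almost surely, the window contains all neighbors of $i$ and all of their neighbors. Hence $\xi_i$ is determined by the positions, marks and edges inside it. Each of $D_i,D_j,J_{ij}$ is at most $N_i$ when $A_{ij}=1$, so

$$
|\xi_i|\le b(N_i),\qquad b(m):=Km(1+3m)^a.
$$

**A window with $m$ other nodes.** For $x\in\mathbb T^d$, define a random graph $\mathcal G_n(x,m)$ on the nodes $0,1,\dots,m$ in three stages.

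1. Set $u_0=0$, and draw offsets $u_1,\dots,u_m$ independently and uniformly from $B$.
2. Draw independent marks $w_j\sim H_{x+\varepsilon_nu_j}$ for $0\le j\le m$.
3. Join each pair $i<j$ independently with probability $q_n(w_i,w_j;u_j-u_i)$.

Define $\mathcal G(x,m)$ in the same way, but with every mark drawn from $H_x$ and with link $q$. In either graph put $Z_{0j}=(w_0,w_j,x,u_j,D_0,D_j,J_{0j})$. Let $g_n(x,m)$ and $g(x,m)$ be the respective expectations of $\sum_{j=1}^mA_{0j}f(Z_{0j})$. This sum is at most $b(m)$ in absolute value.

For every $s\ge0$ the map $y\mapsto\exp(-se^{-y})$ is 1-Lipschitz, so $|q_n-q|\le|\log(\rho_n/\rho)|$. The two graphs differ only in the laws of $m$ marks and at most $m^2$ edge indicators. Total variation is subadditive over independent coordinates. Applying this to the marks given the offsets, and then to the edges given both, yields

$$
\sup_x|g_n(x,m)-g(x,m)|\le e_n(m):=2b(m)\bigl\{m\,\omega_H(2R\varepsilon_n)+m^2|\log(\rho_n/\rho)|\bigr\}. \tag{S1}
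$$

In particular $e_n(m)\to0$ for each $m$, and $\sum_m\pi(m)e_n(m)\to0$.

**The Poisson average.** We claim that

$$
\sum_{m\ge0}\pi(m)\int g(x,m)\,dx=\ell\,\mathsf Q(f). \tag{S2}
$$

By symmetry, $g(x,m)=m\,\mathbb E[A_{01}f(Z_{01})]$ in $\mathcal G(x,m)$ for $m\ge1$, while $g(x,0)=0$. Since $m\pi(m)=\nu\pi(m-1)$, the left side of (S2) equals $\nu\,\mathbb E[A_{01}f(Z_{01})]$ computed in $\mathcal G(X,1+N)$. Here $X$ is uniform and $N$ is an independent Poisson variable with mean $\nu$.

In that graph, $z=(w_0,w_1,X,u_1)$ has law $|B|^{-1}H_x(dw_0)H_x(dw_1)\,dx\,du$ on $\{u\in B\}$. Multiplying this law by $\nu\,\mathbb P(A_{01}=1\mid z)=\nu\,q(w_0,w_1;u_1)$ gives $\ell\,\Pi$.

Now condition on $z$ and on $A_{01}=1$. Then $|u_1|\le R$, so $B$ contains every point within range of node $0$ or node $1$. Each of the other $N$ nodes, independently of the rest, is therefore adjacent to $0$ with probability $L_1/\nu$, to $1$ with probability $L_2/\nu$, and to both with probability $G/\nu$.

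When $N$ objects are placed independently in disjoint classes with probabilities $p_h$, the class sizes have generating function

$$
\mathbb E\Bigl\{1+\sum_hp_h(y_h-1)\Bigr\}^N=\prod_he^{\nu p_h(y_h-1)}.
$$

So the numbers of these nodes adjacent to $0$ only, to $1$ only, and to both are independent Poisson variables with means $L_1-G$, $L_2-G$ and $G$. This is the definition of $\mathsf Q$, and (S2) follows.

**One window: the mean.** Write $(n)_m=n(n-1)\cdots(n-m+1)$. Given $X_1=x$, the count $N_1$ has the binomial law

$$
\pi_n(m)=\frac{(n-1)_m\,\alpha_n^m}{m!}\,(1-\alpha_n)^{n-1-m}.
$$

These weights tend to $\pi(m)$ and are at most $(2\nu)^m/m!$. Given also which nodes lie in the window, its contents are a copy of $\mathcal G_n(x,N_1)$. Thus

$$
\mathbb E\,\mathsf M_n(f)=\mathbb E\xi_1=\sum_m\pi_n(m)\int g_n(x,m)\,dx. \tag{S3}
$$

By (S1), (S2) and dominated convergence,

$$
|\mathbb E\,\mathsf M_n(f)-\ell\,\mathsf Q(f)|\le\sum_m|\pi_n(m)-\pi(m)|\,b(m)+\sum_m\pi(m)e_n(m)\longrightarrow0. \tag{S4}
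$$

This bound depends on $f$ only through $K$ and $a$, which proves the uniformity.

**Two windows: the second moment.** Let $F_n=\{(x,y):|\delta(x,y)|>4R\varepsilon_n\}$. Its complement has measure $2^d\alpha_n=O(1/n)$. Given $(X_1,X_2)=(x,y)\in F_n$, the two windows are disjoint, and $(N_1,N_2)$ has the trinomial law

$$
\pi_n(m,m')=\frac{(n-2)_{m+m'}\,\alpha_n^{m+m'}}{m!\,m'!}\,(1-2\alpha_n)^{n-2-m-m'}.
$$

These weights tend to $\pi(m)\pi(m')$ and are at most $(2\nu)^{m+m'}/(m!\,m'!)$.

Condition also on which nodes lie in each window. The windows share no node and hence no pair of nodes, so their contents are independent copies of $\mathcal G_n(x,N_1)$ and $\mathcal G_n(y,N_2)$. Therefore

$$
\mathbb E\bigl[\xi_1\xi_2\,\mathbf 1_{F_n}(X_1,X_2)\bigr]=\sum_{m,m'}\pi_n(m,m')\iint_{F_n}g_n(x,m)\,g_n(y,m')\,dx\,dy. \tag{S5}
$$

The terms are dominated by the summable array $b(m)b(m')(2\nu)^{m+m'}/(m!\,m'!)$. By (S1) and (S2), the series tends to $\{\ell\,\mathsf Q(f)\}^2$.

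Finally, given any value of $(X_1,X_2)$, each of $N_1,N_2$ is at most one plus a $\operatorname{Bin}(n-2,\alpha_n)$ variable. Hence

$$
\mathbb E[\xi_i^2\mid X_1,X_2]\le\beta:=\sum_m b(m+1)^2\,\frac{(2\nu)^m}{m!}<\infty,\qquad i=1,2. \tag{S6}
$$

So $\mathbb E\xi_1^2\le\beta$. By Cauchy–Schwarz, positions outside $F_n$ contribute at most $2^d\alpha_n\beta$ to $\mathbb E|\xi_1\xi_2|$. It follows that

$$
\mathbb E\bigl[\mathsf M_n(f)^2\bigr]=\frac1n\,\mathbb E\xi_1^2+\frac{n-1}n\,\mathbb E[\xi_1\xi_2]\longrightarrow\{\ell\,\mathsf Q(f)\}^2 .
$$

Together with (S4), this proves convergence in $L^2$. ∎

## S2 Proof of Theorem 1

**The law of an edge.** For a Borel set $O\subset\mathsf S$, exchangeability gives

$$
\mathbb E\,\mathsf M_n(O)=(n-1)\,\mathbb P(A_{12}=1,\ Z_{12}\in O). \tag{S7}
$$

Indicators are scores with $K=1$ and $a=0$. By Lemma S1.1, (S7) therefore tends to $\ell\,\mathsf Q(O)$ uniformly in $O$. Taking $O=\mathsf S$ gives $(n-1)\mathbb P(A_{12}=1)\to\ell>0$. Dividing (S7) by this quantity proves (i).

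**The empirical measure.** The first assertion of (ii) is the lemma. For the second, let $\mathcal U$ consist of $\mathsf S$ and all finite unions of sets from a countable base of its topology. By the lemma and a diagonal argument, every subsequence has a further subsequence along which, almost surely, $\mathsf M_n(O)\to\ell\,\mathsf Q(O)$ for all $O\in\mathcal U$.

Every open set is an increasing union of members of $\mathcal U$. Along that subsequence we thus have $\liminf\mathsf M_n(O)\ge\ell\,\mathsf Q(O)$ for all open $O$, and the total masses converge. The portmanteau theorem gives almost sure weak convergence along the subsequence. Hence the full sequence converges weakly in probability.

**The counts.** Counting over directed edges gives

$$
\frac{2E_n}n=\mathsf M_n(1),\qquad \frac{6T_n}n=\mathsf M_n(c),\qquad \frac{2S_{2,n}}n=\mathsf M_n(d_1-1).
$$

Substituting the definitions of $\Pi$, $\Gamma$ and $\Lambda$ gives

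$$
\ell\,\mathsf Q(c)=\ell\,\mathbb E_\Pi G=6t,\qquad \ell\,\mathsf Q(d_1-1)=\ell\,\mathbb E_\Pi L_1=2s_2. \tag{S8}
$$

The lemma now proves (iii), since a finite vector converges in $L^2$ when its coordinates do.

**Transitivity and assortativity.** By Jensen's inequality,

$$
2s_2=\int\Lambda(w,x)^2\,H_x(dw)\,dx\ge\ell^2>0.
$$

So (iii) gives $\widehat C_n\to3t/s_2$ in probability.

Under $\mathsf Q$ and given $z$, the degree $d_j$ has mean $1+L_j$ and variance $L_j$, and the two degrees have covariance $G$. The laws of total covariance and total variance give

$$
\begin{aligned}
\operatorname{Cov}_{\mathsf Q}(d_1,d_2)&=\operatorname{Cov}_\Pi(L_1,L_2)+\mathbb E_\Pi G,\\
\operatorname{Var}_{\mathsf Q}(d_1)&=\operatorname{Var}_\Pi(L_1)+\mathbb E_\Pi L_1\ \ge\ 2s_2/\ell\ \ge\ \ell .
\end{aligned}
$$

Each edge enters $\mathsf M_n$ in both directions, so $\mathsf M_n(d_1^p)=\mathsf M_n(d_2^p)$ for $p=1,2$. Passing to the limit shows that $\operatorname{Var}_{\mathsf Q}(d_2)=\operatorname{Var}_{\mathsf Q}(d_1)$. The correlation of the degrees under $\mathsf Q$ is therefore the number $r$ in (1).

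The statistic $\widehat r_n$ is a function of the values of $\mathsf M_n$ at the scores $1,d_1,d_2,d_1^2,d_2^2,d_1d_2$. This function is continuous wherever the total mass and the variances are positive, as they are for $\ell\,\mathsf Q$. By (ii), $\widehat r_n\to r$ in probability. This proves (iv). ∎

## S3 Proof of Proposition 2

We keep the notation of Section S1. All constants below depend on $f$ only through $K$ and $a$.

**Comparison of the weights.** For $j\in\{1,2\}$ and every integer $s\ge0$,

$$
\left|\frac{(n-j)_s}{n^s}(1-j\alpha_n)^{n-j-s}-e^{-jn\alpha_n}\right|\le\frac{(s+2)^2}n+2(s+2)\alpha_n+2n\alpha_n^2. \tag{S9}
$$

For $s\le n-j$, the three terms bound the errors of three successive replacements: the falling-factorial ratio by $1$, the exponent $n-j-s$ by $n$, and $1-j\alpha_n$ by $e^{-j\alpha_n}$. For $s>n-j$, the left side is at most $1$ and the first term on the right exceeds $1$. The right side of (S9) is $O((s+2)^2/n)$, uniformly in $s$.

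**The variance.** Let $\widetilde\pi_n$ be the Poisson law with mean $n\alpha_n$, and consider the bounded sequence

$$
\mu_n=\sum_m\widetilde\pi_n(m)\int g_n(x,m)\,dx .
$$

Applying (S9) with $(j,s)=(1,m)$ in (S3) gives $\mathbb E\xi_1=\mu_n+O(1/n)$. Next apply it with $(j,s)=(2,m+m')$ in (S5). The complement of $F_n$ has measure $O(1/n)$, so with (S6) we obtain $\mathbb E[\xi_1\xi_2]=\mu_n^2+O(1/n)$. Hence

$$
\operatorname{Var}\mathsf M_n(f)=\frac1n\operatorname{Var}\xi_1+\frac{n-1}n\operatorname{Cov}(\xi_1,\xi_2)=O(1/n).
$$

**The bias.** The mean value theorem gives

$$
|\widetilde\pi_n(m)-\pi(m)|\le|B|\,|\rho_n-\rho|\,\frac{(2\nu)^m+m(2\nu)^{m-1}}{m!}.
$$

With (S1) and (S2), this shows that $\mu_n=\ell\,\mathsf Q(f)+O(\tau_n)$. The same estimate then holds for $\mathbb E\,\mathsf M_n(f)=\mathbb E\xi_1$. Applying it to indicators in (S7), and dividing by the case $O=\mathsf S$, gives the total-variation rate. ∎

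## References

Antonioni, A. and Tomassini, M. (2012). Degree correlations in random geometric graphs. *Physical Review E* 86, 037101.

van der Hofstad, R., van der Hoorn, P. and Maitra, N. (2023). Local limits of spatial inhomogeneous random graphs. *Advances in Applied Probability* 55. arXiv:2107.08733.

Kaufmann, M., Schaller, U., Bläsius, T. and Lengler, J. (2026). Assortativity in geometric and scale-free networks. *PLOS Complex Systems* 3(4), e0000097.

Kurauskas, V. (2015). On local weak limit and subgraph counts for sparse random graphs. arXiv:1504.08103.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Newman, M. E. J. (2002). Assortative mixing in networks. *Physical Review Letters* 89, 208701.

Papamichalis, M. and Ruane, R. (2025). Decomposing degree assortativity in sparse spatial networks. arXiv:2512.20019.

Pătularu, A.-E. and van der Hoorn, P. (2026). Limiting behavior of degree-degree metrics under local convergence in probability. arXiv:2602.17289.

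Penrose, M. D. (2007). Laws of large numbers in stochastic geometry with statistical applications. *Bernoulli* 13, 1124–1150.

Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. *Annals of Applied Probability* 13, 277–303.
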